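# Economic Equilibria on Affine Networks with Ad Valorem Tariffs: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ad valorem tariffs are added to the affine multicommodity networks of Asmuth, Eaves and Peterson. Fix a positive ceiling on the tariff rates and a finite catalogue of cross-commodity effects, positive definite at the nodes and copositive plus on the links. If the catalogue satisfies an explicit dominance condition, there is at most one equilibrium price vector, and a strongly polynomial algorithm finds an equilibrium or shows that there is none. For every other catalogue, deciding existence is NP-complete and deciding uniqueness is coNP-hard, however low the ceiling. Under a further cycle condition, finding an equilibrium that is known to exist is PPAD-hard. This applies to two-commodity models that are convex quadratic programs in the absence of tariffs.

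**Key words.** Ad valorem tariffs, dominant diagonal, economic equilibria, linear complementarity, multicommodity networks, strongly polynomial algorithms.

**Contents.** 1. Introduction. 2. The model. 3. A linear complementarity formulation. 4. The main results. 5. Proofs. References.

## 1. Introduction

Takayama and Judge [15] computed spatial price equilibria by quadratic programming. Asmuth, Eaves and Peterson [1] dispensed with the optimization problem, and gave conditions on the individual nodes and links under which Lemke's algorithm succeeds on every network.

A standard reason why applied trade models have no underlying optimization problem is the ad valorem tariff [14], which is not covered by [1]. Iterative methods for such tariffs are given in [13], and an existence theorem for one commodity in [7]. It has long been known that price distortions can create multiple equilibria [6]. We ask the question of [1] in the presence of tariffs: which node and link matrices make the problem tractable on every network? For finite catalogues of positive definite node matrices and copositive plus link matrices, and bounded rates, we give a complete answer. The dividing line is a dominant-diagonal condition of McKenzie's type [11].

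The closest exact algorithm is that of Végh [17], which is strongly polynomial for separable convex quadratic flows and so covers one commodity without tariffs. Following work on the ARRIVAL problem [5], approximate fixed points of $\ell_1$-contractions can now be computed in polynomial time [18, 19]. Diagonal dominance leads to maps of that kind, but those bounds depend on the precision required. Our algorithm is exact, and its operation count is independent of market sizes, intercepts and congestion slopes. Strongly polynomial linear programming [20] does not apply directly, since no formulation as a linear program is known. On the negative side, Klimm and Warode [10] prove PPAD-hardness for affine multiclass traffic equilibria. Our hardness results include models in which the tariff is the only departure from convex programming.

Section 2 describes the model, and Section 3 writes it as a linear complementarity problem. Section 4 states the results, and Section 5 proves them.

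## 2. The model

A network is a finite directed graph with nodes $i$ and links $s$. Each node trades a specified subset of $k$ commodities. Each link carries a specified subset of the commodities traded at both of its ends. Node $0$ is the *world market*: it trades any amount of every commodity at fixed prices $p_0$. In the notation of [1], it has $A_0=0$.

Let $p_i$ and $q_i$ be the prices and excess supplies at node $i$. Let $z^s$ and $p^s$ be the shipments and transport prices on link $s$. Commodity $c$ pays on link $s$ a tariff at rate $\tau^{sc}\ge0$ on its value at the origin. An *equilibrium* is a solution of

$$q_i=\sum_{s\text{ out of }i}z^s-\sum_{s\text{ into }i}z^s,\qquad q_i=B_ip_i-b_i\qquad(i\ne0),\tag{1a}$$

$$p^s=A^sz^s+a^s,\tag{1b}$$

$$z^{sc}\ge0,\qquad w^{sc}:=(1+\tau^{sc})p_{ic}+p^{sc}-p_{jc}\ge0,\qquad z^{sc}w^{sc}=0,\tag{1c}$$

where $s$ runs from $i$ to $j$ in (1c).

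Each $B_i$ is positive definite, not necessarily symmetric; it is the inverse of the matrix $A_i$ of [1]. Each $A^s$ is *copositive plus*: for $z\ge0$ we have $\langle z,A^sz\rangle\ge0$, and equality implies $(A^s+(A^s)^T)z=0$. As in [1], prices and intercepts may have either sign. The *price vector* of an equilibrium is the list of the $p_i$.

A *catalogue* consists of a finite nonempty set $\mathcal B$ of positive definite matrices and a finite set $\mathcal C$ of copositive plus matrices, all rational and of order $k$. A network is *over the catalogue* if

- each $B_i$ is diagonal, or is a positive multiple of the principal submatrix of a member of $\mathcal B$ on the commodities traded at $i$;
- each $A^s$ is diagonal, or is a positive multiple of the principal submatrix of a member of $\mathcal C$ on the commodities carried by $s$.

Thus the catalogue specifies how commodities may interact. It leaves free the graph, the sizes of the markets and links, and all intercepts.

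## 3. A linear complementarity formulation

A *market* is a pair $(i,c)$ with $i\ne0$ and $c$ traded at $i$. An *arc* is a pair $(s,c)$ with $c$ carried by $s$. Let there be $n$ markets and $m$ arcs. After moving the world prices into the intercepts, we may treat the world as one more vertex $0$, with price zero.

An arc $e$ from $u$ to $v$ has a tariff factor $\gamma_e=1+\tau_e$ and a *gap*

$$g_e(p)=p_v-\gamma_ep_u-a_e .$$

Let $(\partial z)_v$ be the net outflow from market $v$, and put $B=\operatorname{diag}(B_i)$ and $A=\operatorname{diag}(A^s)$. Conditions (1) become

$$Bp-b=\partial z,\qquad z\ge0,\qquad w=Az-g(p)\ge0,\qquad\langle z,w\rangle=0.\tag{2}$$

Eliminating $p$ gives a linear complementarity problem with matrix

$$M=A+\partial_\gamma^TB^{-1}\partial ,$$

where $\partial_\gamma$ is the incidence matrix $\partial$ with the tail entry of column $e$ replaced by $\gamma_e$. Without tariffs the second term is positive semidefinite, which is the key fact in [1]. With tariffs it need not be.

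## 4. The main results

For comparison, we recall the situation without tariffs.

**Theorem 0** (Asmuth, Eaves and Peterson [1]). *If all rates are zero, then $M$ is copositive plus, and Lemke's algorithm finds an equilibrium or shows that none exists.*

In that case existence is equivalent to the feasibility of a linear system.

Our first theorem needs no catalogue. Throughout, $\|\cdot\|$ denotes the maximum norm of a vector or the largest absolute row sum of a matrix.

**Theorem 1.** *Suppose that every $A^s$ is diagonal, and that in every column of every $B_i$ the diagonal entry is at least the sum of the absolute values of the other entries. Let $\kappa$ be a positive integer such that*

$$\gamma_e\le\kappa\ \text{ for all }e,\qquad \kappa\langle y,B_iy\rangle\ge\|B_i\|\langle y,y\rangle\ \text{ for all }i,y.\tag{3}$$

*Then there is at most one equilibrium price vector. An equilibrium can be found, or shown not to exist, with a number of arithmetic operations and comparisons polynomial in $n$, $m$ and $\log\kappa$. For rational data, all numbers that occur have polynomial length.*

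For one commodity, (3) only bounds the tariffs. The one-commodity problem with bounded rates is therefore solvable in strongly polynomial time.

To classify catalogues, form a directed graph on the commodities. For $c\ne c'$, draw a *market edge* $c\to c'$ if $B_{c'c}\ne0$ for some $B\in\mathcal B$. Draw a *congestion edge* $c\to c'$ if $C_{c'c}\ne0$ for some $C\in\mathcal C$. Call the strong components *sectors*. The catalogue is *dominant* if

(i) no congestion edge lies on a directed cycle, and

(ii) each sector $Q$ has positive weights $\omega_c$ such that

$$\sum_{c'\in Q\setminus\{c\}}\omega_{c'}|B_{c'c}|\le\omega_cB_{cc}\qquad\text{for all }c\in Q,\ B\in\mathcal B.$$

**Theorem 2.** *Fix a catalogue and a rational $\tau>0$. Consider networks over the catalogue with rational data and rates in $[0,\tau]$.*

*(a) If the catalogue is dominant, every such network has at most one equilibrium price vector. A strongly polynomial algorithm finds an equilibrium or shows that none exists.*

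*(b) Otherwise, deciding whether an equilibrium exists is NP-complete. Among networks that have an equilibrium, deciding whether the price vector is unique is coNP-hard. Both statements hold when every rate is $0$ or $\tau$.*

A cycle of market edges is *odd* if nonzero entries $B_{c'c}$ can be chosen for its edges, from possibly different members of $\mathcal B$, so that an odd number of them are positive. (Positive entries represent complements.) A catalogue is *frustrated* if (i) fails, or if (ii) fails in a sector containing an odd cycle.

**Theorem 3.** *Fix a frustrated catalogue and a rational $\tau>0$. Finding an equilibrium is PPAD-hard on networks over the catalogue that are guaranteed to have one and whose rates are all $0$ or $\tau$.*

For illustration, the following two-commodity catalogues are frustrated:

$$\mathcal B=\{I\},\quad\mathcal C=\left\{\begin{pmatrix}1&\alpha\\ \alpha&1\end{pmatrix}\right\}\quad(0<\alpha\le1);$$

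$$\mathcal B=\left\{\begin{pmatrix}1&2\\2&5\end{pmatrix},\begin{pmatrix}5&-2\\-2&1\end{pmatrix}\right\},\quad\mathcal C=\emptyset .$$

In the first, the markets are independent and the two goods congest each other, as weakly as we please. In the second, the goods interact only through symmetric supply and demand. Both give convex quadratic programs when there are no tariffs.

We do not determine whether the dependence on $\kappa$ can be removed from Theorem 1. Nor do we classify the problem of Theorem 3 for catalogues that are neither dominant nor frustrated.

## 5. Proofs

The algorithm settles the status of one arc at a time from an approximate solution, as in Tardos [16]. Its trial prices and their error measure follow Végh [17]. The approximate solution comes from piecewise-linear path following [9] on triangulations that are successively refined, an idea going back to Eaves [4].

### Two lemmas

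Assume the hypotheses of Theorem 1. Write $d_e=A_{ee}\ge0$, and put $\beta_v=\|B_i\|/\kappa$ for each market $v$ of node $i$. We allow two kinds of arcs, with the following laws relating the flow $z$ to the gap $g$:

- *one-way:* $z\ge0$, $d_ez-g\ge0$ and $z(d_ez-g)=0$, as in (2);
- *two-way:* $d_ez=g$.

Under either law, a strictly larger gap implies a flow at least as large.

Call $(p,z)$ a *$\delta$-solution* if $|(Bp-b-\partial z)_v|\le\delta\beta_v$ for all $v$, and each $z_e$ obeys its law for some gap within $\delta$ of $g_e(p)$. Put $\Gamma=(3\kappa)^n$.

**Lemma 1.** *Any two $\delta$-solutions $(p,z)$ and $(p',z')$ satisfy $\|p-p'\|\le\Gamma\delta$.*

*Proof.* Put $\Delta=p-p'$, $t_0=0$ and $t_{j+1}=\kappa t_j+2\delta$, so that $t_n\le\Gamma\delta$. Suppose $\|\Delta\|>t_n$. Then one of the $n$ intervals $(t_j,t_{j+1}]$, say $(t,\kappa t+2\delta]$, contains no $|\Delta_v|$. Let $S=\{v:|\Delta_v|>t\}$, which is nonempty. Let $\sigma_v$ be the sign of $\Delta_v$ on $S$, and zero elsewhere, including at vertex $0$.

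If $e$ runs from $u$ to $v$ and $\sigma_v>\sigma_u$, then $\Delta_v-\gamma_e\Delta_u>2\delta$, so $z_e\ge z'_e$. Likewise $\sigma_v<\sigma_u$ gives $z_e\le z'_e$. Hence $\langle\sigma,\partial(z-z')\rangle\le0$, and

$$\langle\sigma,B\Delta\rangle\le2\delta\,\beta(S),\qquad\text{where }\beta(S)=\sum_{v\in S}\beta_v.$$

For $u\in S$, the number $\sigma_u(B^T\sigma)_u$ is nonnegative by column dominance. These numbers sum to $\langle\sigma,B\sigma\rangle\ge\beta(S)$. The columns in $S$ therefore contribute more than $(\kappa t+2\delta)\beta(S)$ to $\langle\sigma,B\Delta\rangle$. The other columns contribute at least $-\kappa t\beta(S)$. This is a contradiction. q.e.d.

For the next lemma, let $G$ be a matrix of order $N$ with nonpositive off-diagonal entries and positive column sums. Take $m$ arcs on the vertices $0,\dots,N$, with $p_0=0$. Suppose the flow on each arc $e=(u,v)$ is a function $\varphi_e(p_u,p_v)$, nonincreasing in $p_u$ and nondecreasing in $p_v$.

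Given grid points for each coordinate, *interpolate* $\varphi_e$ as follows. Cut each grid rectangle along its diagonal of negative slope, and extend the corner values affinely over the two triangles. For arcs at vertex $0$, interpolate in one variable. Each triangle has sides parallel to both axes, so the monotonicity of $\varphi_e$ is preserved.

Let $\varphi^\infty$ be the interpolant on the grid $x+h\mathbb Z^N$, and put

$$F^\infty(p)=Gp-b-\partial\varphi^\infty(p).$$

**Lemma 2.** *The map $F^\infty$ has exactly one zero $y$. If $\|y-x\|\le R:=2^{D-1}h$ for a given positive integer $D$, then $y$ can be found in $O((N+m)N^2D^2)$ pivots. Each pivot requires one linear system and polynomially many further operations and evaluations of the $\varphi_e$.*

*Proof.* For a nonempty set $S$ of coordinates, write $F_S=\sum_{v\in S}F_v$. Arcs inside $S$ cancel in this sum, so $F=F^\infty$ has the property

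$$F_S\text{ is strictly increasing in }p_v\text{ for }v\in S,\text{ and nonincreasing in }p_v\text{ for }v\notin S.\tag{4}$$

The rate of increase is at least the smallest column sum $\epsilon$ of $G$. Applying this to $\{v:p_v>p'_v\}$ and $\{v:p_v<p'_v\}$ gives $\|F(p)-F(p')\|_1\ge\epsilon\|p-p'\|_1$. Thus $F^\infty$ is injective with closed range. Its range is open by invariance of domain, so it has exactly one zero.

We maintain finite grids $T_v$, starting from $T_v=\{x_v-R,x_v+R\}$. Define $F^T$ by interpolating on these grids, after projecting each argument of $\varphi_e$ onto $[x_v-R,x_v+R]$. It also satisfies (4).

*Finding the zero $y^T$ of $F^T$.* On each affine piece, the Jacobian $J$ of $F^T$ has nonpositive off-diagonal entries and positive column sums. Hence $J^{-1}r>0$ whenever $r>0$, and the same holds for $G$.

Start at $p=x-KG^{-1}\mathbf 1$. Once $p\le x-R\mathbf 1$, the value $F^T(p)$ is a constant vector minus $K\mathbf 1$. We can therefore compute a $K$ for which $r:=-F^T(p)>0$.

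All boundaries between pieces have nonnegative normals. From any point, all strictly positive directions thus enter the same piece. A pivot moves in the direction $J^{-1}r$ of that piece until a boundary is met or $F^T=0$. Along the path, $F^T$ remains a multiple of $r$ and all coordinates strictly increase.

The path meets each grid value at most once. For an arc $(u,v)$, it visits at most $|T_u|+|T_v|$ rectangles and meets each of their diagonals at most once. It therefore reaches $y^T$ in $O((N+m)\max_v|T_v|)$ pivots.

*Refining.* Stop if $\|y^T-x\|\le R$ and $F^\infty(y^T)=0$; the grid points needed for this test are located by bisection. Otherwise, call an open interval between consecutive points of $T_v$ *long* if its length exceeds $h$. For each $v$ such that $y^T_v$ lies in a long interval, add the midpoint of that interval to $T_v$. Then repeat.

We claim that if $y^T\ne y$, then for some $v$ the numbers $y^T_v$ and $y_v$ lie in the same long interval. Suppose not. If $y^T_v$ lies in a long interval, or in one of the two open rays outside the grid, then $y_v$ does not lie there. Let $\xi_v$ be the endpoint of that interval or ray which is between $y^T_v$ and $y_v$. In all other cases let $\xi_v=y^T_v$.

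Each $\xi_v$ belongs to $T_v$ or to an interval of $T_v$ of length $h$. Consequently $F^T(\xi)=F^\infty(\xi)$. If $S=\{v:y^T_v>y_v\}$ is nonempty, (4) gives

$$0=F^T_S(y^T)\ge F^T_S(\xi)=F^\infty_S(\xi)\ge F^\infty_S(y)=0,$$

with at least one inequality strict. This is impossible. The set $\{v:y^T_v<y_v\}$ is empty for the same reason, and the claim follows.

For each $v$, the interval containing $y_v$ can be halved at most $D$ times. There are thus at most $ND+1$ rounds, and $|T_v|\le ND+2$. q.e.d.

### Proof of Theorem 1

Uniqueness is Lemma 1 with $\delta=0$.

Suppose first that an equilibrium exists, with prices $p^*$. We maintain a *current problem* that has a solution $(p^*,z^*)$ and whose two-way arcs all have $d_e>0$. Initially it is (2). Each stage either finds $p^*$ or reduces the number of one-way arcs by one.

*Step 1: trial prices.* Choose a maximal forest $E$ among the one-way arcs, ignoring directions. Form an auxiliary problem by making the arcs of $E$ two-way with $d_e=0$ and deleting the other one-way arcs.

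This is a square linear system. In its homogeneous version, Lemma 1 forces $p=0$, and then $z=0$ because $E$ is a forest. The system therefore has a unique solution. Let $x$ be its price vector.

Rerouting through $E$ the flows $z^*$ of the deleted arcs gives a $\delta$-solution of the auxiliary problem, with prices $p^*$ and $\delta=\max_{e\in E}|g_e(p^*)|$. By Lemma 1,

$$\|p^*-x\|\le\Gamma\max_{e\in E}|g_e(p^*)|.\tag{5}$$

*Step 2: the error of the trial prices.* Compute the least $\lambda\ge0$ for which the current problem has a $\lambda$-solution with prices $x$.

For given $\delta$, the existence of such a $\delta$-solution is a feasible-flow problem. It has interval bounds on $\partial z$ and, with $g=g_e(x)$, the following bounds on $z_e$:

- for a two-way arc, $(g-\delta)/d_e\le z_e\le(g+\delta)/d_e$;
- for a one-way arc with $d_e>0$, the positive parts of these bounds;
- for a one-way arc with $d_e=0$, the range $[0,\infty)$ if $\delta\ge|g|$, the value $0$ if $g<-\delta$, and no value if $g>\delta$.

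The ranges widen as $\delta$ grows, and their ends are affine in $\delta$ between consecutive values of $|g_e(x)|$. Test these values and $0$ by maximum flow. On the remaining interval, apply Megiddo's parametric search [12] to a strongly polynomial augmenting-path algorithm. This finds $\lambda$ in strongly polynomial time.

Lemma 1 gives $\|p^*-x\|\le\Gamma\lambda$. If $\lambda=0$, we stop with $x=p^*$. This always happens when no one-way arc remains.

Otherwise, the pair $(x,z^*)$ shows that $\lambda\le2\kappa\|p^*-x\|$. With (5), this gives

$$\max_{e\in E}|g_e(p^*)|\ge\eta:=\frac{\lambda}{2\kappa\Gamma}.\tag{6}$$

*Step 3: better prices.* Put $R=2\Gamma\lambda$. Let $D$ be the least integer with $2^D\ge96\kappa^3\Gamma^3$, and put $h=R/2^{D-1}$.

By cancelling cycles, we may assume that $z^*$ is acyclic on the arcs with $d_e=0$. That part of the flow then decomposes into paths, each with at least one end at a market. On those arcs, $z^*_e$ is consequently at most

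$$Z=\|Bx-b\|_1+\kappa R\sum_v\beta_v+2\sum_{e:\,d_e>0}\frac{|g_e(x)|+2\kappa R}{d_e}.$$

For this step only, replace every $d_e=0$ by $h/Z$. Then $(p^*,z^*)$ is an $h$-solution of the resulting *softened problem*. Its flows are functions of the prices: $\varphi_e=g_e^+/d_e$ on one-way arcs and $\varphi_e=g_e/d_e$ on two-way arcs.

Add $(h\beta_v/R)(p_v-x_v)$ to the excess supply of each market $v$, and write the result as $B'p-b'$. The matrix $B'$ is strictly column dominant.

We remove its positive off-diagonal entries by a standard doubling (compare [8]). Write $B'=B^0+B^+$, where $B^+$ holds those entries. Introduce copies $\bar v$ of the markets, with $\bar0=0$, and use the excess supplies

$$\big(B^0p-B^+\bar p-b',\quad B^0\bar p-B^+p+b'\big).$$

For each arc $e=(u,v)$, add an arc from $\bar v$ to $\bar u$ with flow $\varphi_e(-\bar p_u,-\bar p_v)$.

Lemma 2 applies to this system, on the grid of mesh $h$ centred at $(x,-x)$. The map $(p,\bar p)\mapsto(-\bar p,-p)$ takes zeros of the interpolated system to zeros. The unique zero thus has the form $(y,-y)$, and

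$$B'y-b'=\partial\varphi^\infty(y).$$

Each $\varphi^\infty_e(y)$ is an average of values of $\varphi_e$ at gaps within $2\kappa h$ of $g_e(y)$, so it is itself the value at such a gap. Put $r=\|y-x\|$. Then $(y,\varphi^\infty(y))$ is a $\delta$-solution of the softened problem for $\delta=2\kappa h\max(1,r/R)$.

If $r>R$, Lemma 1 would give

$$r\le R/2+2\kappa\Gamma hr/R\le R/2+r/2<r.$$

Hence $r\le R$, and Lemma 2 computes $y$. Lemma 1 now gives $\|y-p^*\|\le2\kappa\Gamma h$, so

$$|g_e(y)-g_e(p^*)|\le4\kappa^2\Gamma h\le\eta/3\qquad\text{for all }e.\tag{7}$$

*Step 4: settling an arc.* Take $e\in E$ with $|g_e(y)|$ largest. By (6) and (7), $g_e(p^*)$ is nonzero and has the sign of $g_e(y)$. If the sign is negative, then $z^*_e=0$, and we delete $e$. If it is positive, then $d_e>0$ and $d_ez^*_e=g_e(p^*)$, and we make $e$ two-way. In both cases $(p^*,z^*)$ still solves the current problem.

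After at most $m+1$ stages we have $p^*$. One feasible-flow computation in the original problem then supplies the shipments.

When existence is not known, run the same procedure, cutting off Lemma 2 at its bound on the number of rounds. If a step cannot be carried out, or the final flow problem is infeasible, there is no equilibrium.

Since $D=O(n\log3\kappa)$, there are $O(m(n+m)n^4\log^2 3\kappa)$ pivots in all.

Finally, every current problem uses only the original coefficients, so lengths do not accumulate between stages. Within a stage, $x$ solves a linear system in those coefficients. The number $\lambda$ is either one of the tested values or the root of an affine cut condition. Each pivot point solves a linear system determined by one piece, one boundary and the starting vector. All these numbers have polynomial length. q.e.d.

### Proof of Theorem 2(a)

Choose the weights in (ii) to be rational. Change units by multiplying quantities of commodity $c$ by $\omega_c$ and dividing its prices by $\omega_c$. This replaces $B\in\mathcal B$ by $\Omega B\Omega$, where $\Omega=\operatorname{diag}(\omega)$, and leaves the rates unchanged.

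Within a sector, the node matrices are now positive definite and column dominant. The link matrices within a sector are diagonal, by (i). Split diagonal node matrices into blocks of order one. Since (3) is invariant under scaling, it then holds with a $\kappa$ depending only on the catalogue and $\tau$.

Process the sectors in topological order. The conditions for a sector involve other sectors only through earlier prices and earlier shipments, which change its intercepts.

A shipment of $c$ can enter in this way only on a link derived from some $C\in\mathcal C$ with $C_{c'c}\ne0$ for some $c'\ne c$. In that case $C_{cc}>0$. Otherwise the copositive plus property would give $C_{cc'}=-C_{c'c}\ne0$, contrary to (i). Such a shipment therefore equals $g_e^+/d_e$ in the problem for its own sector, and is determined by the prices.

By induction, each sector presents a uniquely determined instance of Theorem 1. The network has an equilibrium exactly when all these instances do, and its price vector is then unique. q.e.d.

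### A simulation lemma

We now fix a catalogue that is not dominant, and a rational $\tau>0$. As is usual in this subject [2], we make an equilibrium evaluate a circuit. The tariffs serve to pass quantities forward while passing almost no price change backward.

Let $X\subset\mathbb R^\ell$ be defined by bounds $|x_j|\le r_j$, with $r_j\in\{1,3\}$, and by inequalities $x_u\le x_v$ for some disjoint pairs $(u,v)$. Let $\Pi$ be the Euclidean projection onto $X$.

**Lemma 3.** *Let $W$ be a rational matrix with entries in $[0,2]$, or in $[-2,2]$ if the catalogue is frustrated. Let $f\in\mathbb Q^\ell$ and $\varepsilon>0$. In time polynomial in the length of the data and $\log(1/\varepsilon)$, one can build a network over the catalogue, with rates $0$ and $\tau$, whose equilibrium price vectors correspond bijectively to the solutions of*

$$x=\Pi\big(Wx+f+\zeta(x)\big).\tag{8}$$

*Here $\zeta$ is an affine map whose coefficients are at most $\varepsilon$ in absolute value, and $5+x_j$ is the price in a designated market.*

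Note that (8) always has a solution, by Brouwer's theorem.

*Proof.* Put $\mu=(1+\tau)^{-L}$, where $L$ is chosen last. The constants in $O(\mu)$ will be at most exponential in a polynomial of the input length, and independent of $L$.

Unless stated otherwise, each market is a node of its own, and each link carries one commodity with no tariff and no transport cost. All world prices are $5$.

*Stations.* A station is a market joined to the world in both directions at a constant cost $r\in\{1,3,4\}$. Its price is $5+\xi$ with $|\xi|\le r$, and we call $\xi$ its *signal*. We first regard all signals as given and determine the rest of the network.

*Feeders.* A feeder is a directed path of $2L$ links, each with rate $\tau$, from a market called its *port* to a station. Each inner market has excess supply $\mu^2p$ at price $p$.

Let $P\ge1$ be the station price. By (1c), all prices along the feeder are positive. Every inner market therefore exports, and its outgoing link is tight. The only condition left on the port is that its price is at least $\mu^2P$, with equality if it ships anything. The station receives that shipment plus $O(L\mu^2)=O(\mu)$.

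*Elements.* An element of *scale* $\alpha>0$ is attached to an input station, with signal $\xi$, and to one or more output stations. Up to constants and affine errors $O(\mu)$, it adds supply $\alpha\xi$ at the input and demand $\alpha\theta\xi$ at each output. The number $\theta$ is the *gain* of that output. We construct two kinds.

A *market element* uses some $B\in\mathcal B$, an input commodity $c$, and any nonempty set of output commodities $c'\ne c$ with $B_{c'c}\ne0$. Take a node whose matrix is $\alpha/B_{cc}$ times the corresponding principal submatrix. Join its market for $c$ to the input station in both directions. Make each of its other markets the port of a feeder to an output station.

Choose the intercepts so that, for all signals, every port has positive supply when the port prices are at their lower bounds. Let $y\ge0$ be the excess of the port prices over those bounds. The port supplies are $\tilde By+q$, with $\tilde B$ positive definite and $q>0$. Complementarity gives $\langle y,\tilde By\rangle+\langle y,q\rangle=0$, so $y=0$. All port prices are thus $O(\mu^2)$, and the gains are

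$$\theta=-B_{c'c}/B_{cc}.\tag{9}$$

A *congestion element* uses some $C\in\mathcal C$ with $C_{c'c}\ne0$, a positive integer $N$, and a sign. Take markets $1,\dots,2N$ for $c$, each with excess supply

$$\frac{\alpha}{2N}(p-5)\pm3\alpha .$$

Link $j$ joins markets $j$ and $j+1$, where market $2N+1$ is the input station. All these links point toward the station for the upper sign, and away from it for the lower sign.

Each odd link also carries $c'$, and its matrix is $\mu$ times the submatrix of $C$ on $\{c,c'\}$. Its two end nodes have diagonal matrices. The tail node has a market for $c'$ with excess supply $p/\mu+H$. The head node has a market for $c'$ with excess supply $\mu^2p$, which is the port of a feeder to the output station.

This port always ships, so its price is $\mu^2P$. If link $j$ carries $z_j$ of $c$, its shipment of $c'$ is therefore

$$y_j=\frac{(H-C_{c'c}z_j+\mu P)^+}{1+C_{c'c'}}.$$

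Substitute this into the conditions on $z$. We obtain a complementarity problem whose map is an affine map plus $\mu$ times a Lipschitz map. The matrix of the affine map is $(2N/\alpha)\partial^T\partial$, where $\partial$ is the square, nonsingular incidence matrix of the path. It is positive definite.

For small $\mu$ the whole map is strongly monotone. The solution is then unique and lies within $O(\mu)$ of the unperturbed solution, in which all prices of $c$ equal $5+\xi$. That is,

$$z_j=j\Big(3\alpha\pm\frac{\alpha\xi}{2N}\Big)+O(\mu)>0 .$$

Take $H$, independently of $\mu$, so large that all $y_j>0$. All links are then tight, so the solution is affine in the signals. The input station receives supply $\alpha\xi$, up to a constant and $O(\mu)$. Summing over the odd $j$ shows that the gain is

$$\theta=\pm\frac{N\,C_{c'c}}{2(1+C_{c'c'})}.\tag{10}$$

*Amplifiers.* An amplifier is a rooted tree of elements whose final outputs all lead to one station. Every other output leads to a new *relay* station, with $r=4$ and own supply slope $\mu^2$. If that output has gain $\theta$ and belongs to an element of scale $\alpha$, the relay is the input of one element of scale $\alpha|\theta|$. The intercept of the relay cancels the constants.

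If $\xi$ is the preceding signal and $\xi'$ that of the relay, the net supply at the relay is

$$\alpha|\theta|\xi'-\alpha\theta\xi+O(\mu).$$

Suppose the root signal is in $[-3,3]$. By induction along the tree, $\xi'=\operatorname{sign}(\theta)\xi+O(\mu)$, so no relay trades with the world. The relay equations are then a small perturbation of a nonsingular triangular system. They determine the relay signals as affine functions of the signals at the two ends.

The amplifier thus acts as a single element. Its gain $\Theta$ is the sum, over the paths from the root to the leaves, of the products of the gains.

*Large gains.* We claim that there is a commodity $c_0$ such that, for every $K$, some amplifier from $c_0$ to $c_0$ has gain at least $K$ and size polynomial in $K$, not counting the lengths of its feeders. If the catalogue is frustrated, another has gain at most $-K$.

If (i) fails, follow a cycle through a congestion edge, using one element for each edge. By (10), the choice of $N$ and of the sign gives both gains.

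Otherwise (ii) fails in a sector $Q$, which is strongly connected by market edges. If possible, choose such a sector containing an odd cycle. For $\omega\in\mathbb R^Q_+$ define

$$\Phi(\omega)_c=\max_{B\in\mathcal B}\sum_{c'\in Q\setminus\{c\}}\omega_{c'}|B_{c'c}|/B_{cc}.$$

Brouwer's theorem, applied on the simplex to the normalization of $\omega+\Phi(\omega)$, gives $\Phi(\omega)=\rho\omega$ for some $\omega\ne0$. If $\omega_c=0$, then $\omega$ vanishes at all successors of $c$, so strong connectivity forces $\omega>0$. Since (ii) fails, $\rho>1$.

For each $c$, use a matrix attaining the maximum, with all its outputs in $Q$. Starting from any $c_0\in Q$, build the full tree of these elements to depth $T$. By (9), the absolute path products, weighted by $\omega$ at their ends, sum to $\rho^T\omega_{c_0}$.

Extend each leaf back to $c_0$ by fewer than $k$ single-output elements. Keep only the paths of the sign having the larger total. This gives an amplifier of size $k^{O(T)}$ with $|\Theta|$ at least a constant times $\rho^T$. Attaching a copy of it to each leaf gives the positive gain $\Theta^2$. Hence $T=O(\log K)$ suffices.

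If $Q$ has an odd cycle, consider a walk from $c_0$ to that cycle and back, with or without one turn around it. One of these two walks has negative gain. Attaching it to each leaf reverses the sign at the cost of a constant factor. This proves the claim.

*Assembly.* Take stations $1,\dots,\ell$ for commodity $c_0$, with bounds $r_j$ and signals $x_j$. For each $W_{ji}\ne0$, install an amplifier from $i$ to $j$ whose gain $\Theta$ has the sign of $W_{ji}$ and satisfies $|\Theta|\ge4\ell$. Give it the root scale $W_{ji}/\Theta$.

The root scales at any station sum to at most $1/2$. Choose the station's own slope to bring this sum to $1$, and choose its intercept so that the vector of net supplies is

$$x-Wx-f-\zeta(x),$$

with $\zeta$ affine and $O(\mu)$. For each inequality $x_u\le x_v$, add a link from $v$ to $u$.

The equilibrium conditions on these links and on the world links are the optimality conditions for the projection in (8), with the shipments as multipliers. All other prices are determined by $x$. A polynomially large $L$ makes all the estimates valid and the coefficients of $\zeta$ at most $\varepsilon$. q.e.d.

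### Proof of Theorem 2(b)

Existence is in NP, because (2) becomes a linear system once the tight arcs are guessed.

For hardness, take a formula in conjunctive normal form with $\nu$ variables. By adding a variable, we may assume that one clause consists of the first variable alone. For $t\in[-1,1]$, put $t_1=t$ and $t_{i+1}=2|t_i|-1$. Give variable $i$ the value $t_i$ and its negation the value $-t_i$. Define

$$\psi(t)=\min_{\text{clauses}}\ \max_{\text{literals}}\ (\text{value of the literal})-2^{-\nu-1}.$$

Then $\psi(t)\le-2^{-\nu-1}$ for $t\le0$. The same holds for all $t$ if the formula is unsatisfiable.

Given a satisfying assignment, set $t_{\nu+1}=0$ and $t_i=\pm(1+t_{i+1})/2$, with the signs of the assignment. Both $|t_i|$ and $1-|t_i|$ are at least $(1-|t_{i+1}|)/2$, and hence at least $2^{-\nu}$. This yields a point $t^*\in(0,1)$ with $\psi(t^*)\ge2^{-\nu-1}$.

Absolute values, maxima and minima can be expressed by positive parts. So a positive multiple $\chi\psi(t)$ is the output $\Lambda_{J+1}$ of a program of polynomial length

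$$Y_0=t,\qquad\Lambda_j=\sum_{i<j}\alpha_{ji}Y_i+\alpha_j,\qquad Y_j=\Lambda_j^+ .$$

By dividing line $j$ by the $j$th power of a large integer, we arrange that $\sum_i|\alpha_{ji}|+|\alpha_j|\le1$. All values then lie in $[-1,1]$, and $\log(1/\chi)$ is polynomial.

We encode this program in (8) with $W\ge0$. The coordinates are $t\in[-1,1]$ and $u_j,v_j\in[-3,3]$ for $0\le j\le J$, with $u_j\le v_j$ for $j\ge1$. The intended values are

$$u_j=t-Y_j,\qquad v_j=t+Y_j.$$

Call the coordinates of $Wx+f$ the *targets*. The targets of $u_0$ and $v_0$ are $0$ and $2t$. For $j\ge1$, the target of $v_j$ is

$$\Big(1-\sum_i|\alpha_{ji}|\Big)t+\sum_i\big(\alpha_{ji}^+v_i+(-\alpha_{ji})^+u_i\big)+\alpha_j.\tag{11}$$

The target of $u_j$ is obtained by exchanging $u$ and $v$ and negating $\alpha_j$. At the intended values, these targets are $(t-\Lambda_j,t+\Lambda_j)$. Their projection onto $\{u_j\le v_j\}$ is $(t-Y_j,t+Y_j)$, as intended. The target of $t$ is (11) with $j=J+1$, which equals $t+\chi\psi(t)$ at the intended values.

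Apply Lemma 3, and hold $t$ fixed. When $\zeta=0$, the equations for the pairs form a contraction with factor at most $1/2$ in the norm $\max_j4^{-j}\|(u_j,v_j)\|_2$. For a suitable $\varepsilon$ of polynomial length they remain a contraction. They therefore have a unique solution, continuous in $t$ and within $O(4^J\ell\varepsilon)$ of the intended values.

System (8) thus reduces to

$$t=\text{the projection of }t+\tilde\psi(t)\text{ onto }[-1,1],$$

where $\tilde\psi$ is continuous and $|\tilde\psi-\chi\psi|<\chi2^{-\nu-1}$.

The point $t=-1$ is always a solution, and it is the only one if the formula is unsatisfiable. If the formula is satisfiable, then $\tilde\psi(t^*)>0$. Either $\tilde\psi$ has a zero in $(t^*,1]$, or $t=1$ is a solution. This proves that deciding uniqueness is coNP-hard.

For existence, add a market with price $p$ and excess supply $\mu^2p$. Join it to the station of $t$ by a free link, and add a link in the opposite direction with rate $\tau$ and constant transport price $-5\tau$. These links require

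$$5+t\le p\le(1+\tau)(5+t)-5\tau ,$$

which forces $t\ge0$. When $t\ge0$, the new market has price $5+t$ and sends a net amount $\mu^2(5+t)$ to the station. This can be absorbed into $\zeta$. The enlarged network therefore has an equilibrium exactly when the formula is satisfiable. q.e.d.

### Proof of Theorem 3

We use the following result of [3]. There is a constant $\varepsilon_0>0$ for which it is PPAD-hard to find an $\varepsilon_0$-well-supported equilibrium of a polymatrix game with two actions per player and total payoffs in $[0,1]$. In such an equilibrium, every action that is used earns within $\varepsilon_0$ of the best response.

Let player $j$ use the first action with probability $(1+x_j)/2$, where $x\in X=[-1,1]^\ell$. The payoff advantage $U_j(x)$ of that action is affine, with values in $[-1,1]$ on $X$. Its coefficients are therefore at most $1$ in absolute value.

Apply Lemma 3 with $Wx+f=x+U(x)$ and $\varepsilon=\varepsilon_0/(\ell+1)$. The network has an equilibrium, and each equilibrium yields a solution of

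$$x=\Pi\big(x+U(x)+\zeta(x)\big),\qquad\|\zeta(x)\|\le\varepsilon_0.$$

If $U_j(x)>\varepsilon_0$, then $x_j=1$. If $U_j(x)<-\varepsilon_0$, then $x_j=-1$. Thus $x$ is an $\varepsilon_0$-well-supported equilibrium. q.e.d.
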